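# Approximating the 2-Catalog Segmentation Problem under Linear and Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 2-Catalog Segmentation under $r$ arbitrary linear constraints, assuming that they are satisfied when each catalog takes one half of every item. We give a randomized algorithm that runs in time $2^{O(r)}$ times a polynomial, meets all constraints exactly, and uses at most $r$ items fractionally. Its guarantee is .8776 for the disjoint version and .87 for the joint version. Under the randomized Exponential Time Hypothesis, any constant guarantee above the trivial $\frac12$ requires time $2^{r/\mathrm{polylog}\, r}$. Under the Unique Games Conjecture, $\frac12$ is also optimal for a single matroid constraint, even when the items form two disjoint bases. The same reduction shows, under that conjecture, that the known $\frac12$-approximation for Max-Cut with a matroid constraint is optimal.

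**Keywords:** 2-Catalog Segmentation, Semidefinite Programming, Side Constraints, Matroids.

## 1 Introduction

An instance of 2-Catalog Segmentation (2-CSP) has a set $A$ of $n$ items, a set $B$ of customers, and demands $w_{ab}\ge 0$, which we scale to have sum 1. A seller prints two catalogs, and each customer receives the one that covers more of his demand. If $s^1,s^2$ are the indicator vectors of the catalogs, their value is

$$\sum_{b\in B}\max\Big\{\sum_{a\in A}w_{ab}s^1_a,\ \sum_{a\in A}w_{ab}s^2_a\Big\}. \tag{1}$$

Kleinberg, Papadimitriou and Raghavan [14] introduced the problem for catalogs of $k$ items. The best single catalog already gives a guarantee of $\frac12$, and they asked whether this can be improved. For general $k$, Saket [20] ruled out an approximation scheme unless NP has randomized subexponential algorithms.

The ratio $\frac12$ can be beaten when $k=n/2$. This case is denoted (2-CSP$_{2k}$), and it is called Disjoint if $s^2=\mathbf 1-s^1$ is required. Using semidefinite programming (SDP), Dodis, Guruswami and Khanna [8] obtained .56, and .65 in the disjoint case. Xu, Ye and Zhang [21] raised these to .63 and .73 by rounding items and customers differently. For the closely related Max Bisection problem, the Lasserre hierarchy later gave .85 [19] and .8776 [3].

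These algorithms work to keep one count balanced. Several counts have been treated for Max-Cut. Abbasi-Zadeh et al. [1] handle $r$ cardinality constraints in time $n^{\mathrm{poly}(\log r/\epsilon)}$, but may violate each by $\epsilon n$. Makarychev, Pittu and Vakilian [16] meet quotas on $r$ disjoint classes exactly, with a running time whose exponent is $\mathrm{poly}(r/\epsilon)$. For an arbitrary matroid constraint they obtain $\frac12$.

We ask which constraints on half-size catalogs still allow one to beat $\frac12$. In the problem (2-CSP$^r$), we maximize (1) over $s^1,s^2\in[0,1]^A$ subject to $r\ge1$ linear inequalities with arbitrary rational coefficients. These may bound cost, space or the share of a category. In place of $k=n/2$, we assume that the *even split* $s^1=s^2=\frac12\mathbf 1$ is feasible. Disjoint (2-CSP$^r$) has the further condition $s^2=\mathbf 1-s^1$, which is not counted in $r$.

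An item is *divided* if one of its entries is fractional. Some division must be allowed, since two inequalities can express the Partition problem. We compare our solutions with the fractional optimum $w^*$, and hence also with every integral solution. We prove three results.

First, there is a randomized algorithm that runs in time $2^{O(r)}$ times a polynomial, satisfies every constraint, and divides at most $r$ items. Its guarantee is .8776 for Disjoint (2-CSP$^r$) and .87 for (2-CSP$^r$) (Theorems 1 and 2). If the feasible polytope is integral, as it is for integer quotas on nested or disjoint categories, then no item is divided. The constant in $O(r)$ is absolute but very large.

Second, under the randomized Exponential Time Hypothesis (ETH), a guarantee of $\frac12+\epsilon$ needs time $2^{r/\mathrm{polylog}\, r}$ (Theorem 3). Thus in polynomial time the ratio is at least .87 for $O(\log n)$ constraints. Under this hypothesis it falls to $\frac12$ for $(\log n)^{1+\gamma}$ constraints, for any $\gamma>0$.

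Third, one might hope that many constraints are harmless if together they define a matroid. Suppose that a catalog has $n/2$ slots, that each item is eligible for certain slots, and that the items can be split into two full catalogs. Under the Unique Games Conjecture (UGC), the best ratio is then exactly $\frac12$. The same holds for Matroid Max-Cut, so the algorithm of [16] is optimal. Assuming only $P\ne NP$, neither problem has a $(\frac23+\epsilon)$-approximation (Theorem 4).

Our algorithm uses no hierarchy. It solves a least-squares version of the basic SDP around a center that moves at random. The argument for moving the center adapts an idea of Cheng, Diakonikolas and Ge [7] from robust mean estimation. Other ways to avoid the full cost of a hierarchy appear in [2, 9]. The numerical ratios come from a computer-assisted inequality of Austrin, Benabbas and Georgiou [3], applied asymmetrically in the spirit of [21]. The main new step is Lemma 3. It shows that correlation $O(1/r)$ suffices to repair all $r$ constraints at once, whatever their coefficients.

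## 2 SDP relaxation for Disjoint (2-CSP$^r$)

Put $x=2s^1-\mathbf 1$, and let $y_b=1$ or $-1$ according as customer $b$ receives the first or the second catalog. The problem becomes

$$w^*=\max\{V(x,y):\ x\in P,\ y\in\{\pm1\}^B\},\qquad P=\{x\in[-1,1]^A: Cx\le h\}, \tag{2}$$

where $C$ has $r$ rows, $0\in P$, and

$$V(x,y)=Q(x,y)+L(x),\qquad Q(x,y)=\sum_{a,b}w_{ab}\frac{1+x_ay_b}{2}.$$

In the disjoint problem $L=0$. For use in Section 3, we allow any $L(x)=\sum_a\ell_ax_a$ with $|\ell_a|\le d_a/2$, where $d_a=\sum_bw_{ab}$, provided that $0\le V\le1$ on the cube. Since $V(0,y)=\frac12$, we have $\frac12\le w^*\le1$.

Write $\|x\|_d=\sum_ad_a|x_a|$ and $\mathrm{dist}(z,P)=\min_{x\in P}\|z-x\|_d$. Then

$$|V(x,y)-V(z,y)|\le\|x-z\|_d. \tag{3}$$

Let $\kappa=10^{-5}$ and $\theta=1-\kappa$. We use one of two settings of the parameters:

- (I) $\alpha=0.87762$, $c=0.8056$, $f(t)=1.618\max\{t-0.478,0\}$;
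- (II) $\alpha=0.87362$, $c=0.86451$, $f(t)=0$.

The relaxation has a unit vector $v_0$ and a vector $v_i$ for each $i\in A\cup B$. Let $\bar x_i=\langle v_0,v_i\rangle$, $\bar x=(\bar x_a)_{a\in A}$, and

$$G(v)=\theta\Big(\alpha\sum_{a,b}w_{ab}\frac{1+\langle v_a,v_b\rangle}{2}+cL(\bar x)\Big).$$

For a *center* $p\in[-1,1]^A$, define the positive semidefinite matrix $M$ by

$$M_{aa'}=\sqrt{d_ad_{a'}}\,\langle v_a-p_av_0,\ v_{a'}-p_{a'}v_0\rangle,\qquad a,a'\in A.$$

Given a target $\tau$, consider

$$\begin{array}{ll}\text{Minimize}&\|M\|_F^2\\ \text{subject to}&G(v)\ge\tau,\quad \bar x\in P,\\ &\|v_0\|=1,\quad\|v_i\|\le1,\quad i\in A\cup B,\\ &\langle v_0\pm v_a,\ v_0\pm v_b\rangle\ge0,\quad a\in A,\ b\in B.\end{array} \tag{4}$$

The last line holds for all four choices of signs. As $M$ is linear in the Gram matrix of the vectors, (4) is a convex program.

Fix an optimal solution $(x^*,y^*)$ of (2), and put

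$$G^*=\theta\big(\alpha Q(x^*,y^*)+cL(x^*)\big).$$

We have $\theta cw^*\le G^*\le1$. If $\tau\le G^*$, then the vectors $v_a=x_a^*v_0$, $v_b=y_b^*v_0$ are feasible for (4).

One run of the algorithm takes $\tau$ and a parameter $\zeta\in(0,1)$. Let $T=\lfloor80/\zeta\rfloor+1$.

1. **SDP Solving:** Set $p=0$ and repeat the following at most $T$ times. Solve (4). If $\|M\|_F^2\le\zeta$, go to Step 2. Otherwise draw a standard normal vector $g$, replace each $p_a$ by
$$p_a+\frac{\sqrt\zeta}{40}\langle g,\ v_a-p_av_0\rangle,$$
and truncate it to $[-1,1]$. The run is abandoned if (4) is infeasible or Step 2 is not reached.

2. **Randomized Rounding:** Let $u_i=v_i-\bar x_iv_0$, $\mu_i=\theta\bar x_i$ and $\sigma_i=\sqrt{1-\theta^2\|v_i\|^2}$. Draw a fresh standard normal vector $g$ and independent standard normal numbers $g'_i$, and put
$$\xi_i=\theta\langle g,u_i\rangle+\sigma_ig'_i.$$
Set $\hat x_a=\mathrm{sign}(\xi_a-t_a)$ and $\hat y_b=\mathrm{sign}(\xi_b-t_b)$, with thresholds chosen so that
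$$\mathrm E[\hat x_a]=c\mu_a,\qquad \mathrm E[\hat y_b]=c\mu_b+(1-c)\,\mathrm{sign}(\mu_b)f(|\mu_b|). \tag{5}$$

3. **Best Response:** Output a vertex $x$ of $P$ that maximizes $V(x,\hat y)$. ■

A vertex of $P$ has at most $r$ coordinates in $(-1,1)$, so the output divides at most $r$ items. The vector $\hat x$ is used only in the analysis.

As usual, we describe the convex programs and the normal variables as exact. Polynomially many bits of precision suffice, because the guarantees below have constant slack. Step 3 is an exact linear program, so feasibility is unaffected.

**Lemma 1** *If $\tau\le G^*$, a run reaches Step 2 with probability at least $10^{-T}$. When it does,*

$$\sum_{a,a'\in A}d_ad_{a'}\langle u_a,u_{a'}\rangle^2\le\zeta. \tag{6}$$

**Proof.** Let $\Delta_a=\sqrt{d_a}\,(x^*_a-p_a)$. At the start, $\|\Delta\|^2\le1$.

Consider a round in which $\|M\|_F^2>\zeta$. The matrices attainable in (4) form a convex set. This set contains $\Delta\Delta^T$, and $M$ is its point of least norm. Therefore

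$$\Delta^TM\Delta\ge\|M\|_F^2>\zeta.$$

The vector $q$ with $q_a=\sqrt{d_a}\langle g,v_a-p_av_0\rangle$ is normal with covariance $M$, and $\mathrm{tr}\,M\le4$. Hence $\langle q,\Delta\rangle\ge\sqrt\zeta/2$ with probability at least $0.3$, while $\|q\|^2>20$ with probability at most $0.2$. So with probability at least $0.1$,

$$\Big\|\Delta-\frac{\sqrt\zeta}{40}q\Big\|^2\le\|\Delta\|^2-\frac{\zeta}{40}+\frac{\zeta}{80}=\|\Delta\|^2-\frac\zeta{80}.$$

Truncation does not increase $\|\Delta\|$. Such a decrease cannot occur $T$ times in a row, which proves the first claim.

Finally, $M$ is the sum of the matrix $(\sqrt{d_ad_{a'}}\langle u_a,u_{a'}\rangle)$ and the matrix $(\sqrt{d_ad_{a'}}(\bar x_a-p_a)(\bar x_{a'}-p_{a'}))$. Both are positive semidefinite, so the first has Frobenius norm at most $\|M\|_F$. ■

We next quote the computer-assisted estimate of [3, Sections 4, 5 and 7].

**Lemma 2 ([3])** *Use setting (I) or (II). Let $\mu_1,\mu_2,\rho\in[-\theta,\theta]$ satisfy*

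$$1+e_1\mu_1+e_2\mu_2+e_1e_2\rho\ge0\qquad\text{for all } e_1,e_2\in\{\pm1\}.$$

*Let $\xi_1,\xi_2$ be centered and jointly normal, with variances $1-\mu_1^2$, $1-\mu_2^2$ and covariance $\rho-\mu_1\mu_2$. Suppose that $z_j=\mathrm{sign}(\xi_j-t_j)$ has mean $c\mu_j+(1-c)\,\mathrm{sign}(\mu_j)\beta_j$, where $0\le\beta_j\le f(|\mu_j|)$. If $\mu_1\mu_2<0$, suppose also that $\max\{\beta_1,\beta_2\}\ge f(\min\{|\mu_1|,|\mu_2|\})$. Then*

$$\Pr[z_1\ne z_2]\ge\alpha\,\frac{1-\rho}{2}.$$

In [3] the extra terms $\beta_j$ are assigned by pairing vertices, so as to preserve one balance constraint. In (5) the customers take the whole extra term and the items take none. The condition on the $\beta_j$ then holds for every item and customer. Moreover $\mathrm E[\hat x]=c\theta\bar x$ lies in $P$, since $0$ and $\bar x$ do. All $r$ constraints therefore hold in expectation.

The next lemma passes from expectation to feasibility.

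**Lemma 3** *Let $0<\epsilon<1$ and $K\ge1$. Let $\psi_a:\mathbb R\to[-1,1]$ be $K$-Lipschitz functions, and put $m_a=\psi_a(\langle g,u_a\rangle)$ for a standard normal vector $g$. Suppose that $\mathrm E[m]\in P$ and that (6) holds with*

$$\zeta=\frac{\epsilon^4}{512\,K^4\,r\ln(480/\epsilon)}. \tag{7}$$

*Then $\mathrm E[\mathrm{dist}(m,P)]\le\epsilon$.*

**Proof.** We first describe the distance by duality. Let $z\in[-1,1]^A$, and write $c_a(\lambda)=(C^T\lambda)_a$. By linear programming duality,

$$\mathrm{dist}(z,P)=\max_{\lambda\ge0}\Big\{-\lambda^Th+\sum_a\min_{|x_a|\le1}\big(d_a|x_a-z_a|+c_a(\lambda)x_a\big)\Big\}.$$

Let $\phi_\lambda(a)$ be $c_a(\lambda)/d_a$ truncated to $[-1,1]$, and let it be $0$ if $d_a=0$. The inner minimum equals

$$d_a\phi_\lambda(a)z_a-\max\{|c_a(\lambda)|-d_a,0\}.$$

The second term does not depend on $z$. Thus, for any $z,z'$ in the cube,

$$\mathrm{dist}(z,P)\le\mathrm{dist}(z',P)+\sup_\lambda\sum_ad_a\phi_\lambda(a)(z_a-z'_a). \tag{8}$$

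The functions $\phi_\lambda$ are truncations of members of a linear space of dimension at most $r$. They therefore form a class of pseudo-dimension at most $r$. By Haussler's packing bound [10, Corollary 3], such a class of $[-1,1]$-valued functions contains a $\delta$-net for $\|\cdot\|_d$ with at most

$$e(r+1)(4e/\delta)^r\le(60/\delta)^r$$

members. We take $\delta=\epsilon/8$.

Next we remove the few directions of large variance. Let $H=\sum_ad_au_au_a^T$. By (6), $\mathrm{tr}\,H^2\le\zeta$. Put

$$\eta=\frac{\epsilon^2}{32K^2r\ln(480/\epsilon)},$$

and let $\Pi$ be the projection onto the eigenspaces of $H$ with eigenvalue at most $\eta$. The remaining eigenvalues have sum at most $\zeta/\eta$. Hence the vector $m'$ with $m'_a=\psi_a(\langle g,\Pi u_a\rangle)$ satisfies

$$\mathrm E\|m-m'\|_d\le K\Big(\sum_ad_a\|u_a-\Pi u_a\|^2\Big)^{1/2}\le K\sqrt{\zeta/\eta}=\frac\epsilon4. \tag{9}$$

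In particular, $\mathrm{dist}(\mathrm E[m'],P)\le\epsilon/4$.

For $\phi$ in the net, let $F_\phi(g)=\sum_ad_a\phi(a)m'_a$. By the Cauchy–Schwarz inequality,

$$|F_\phi(g)-F_\phi(\tilde g)|\le K\Big(\sum_ad_a\langle g-\tilde g,\Pi u_a\rangle^2\Big)^{1/2}\le K\sqrt\eta\,\|g-\tilde g\|.$$

Gaussian concentration [5, Theorem 5.5] shows that $F_\phi-\mathrm EF_\phi$ is subgaussian with variance parameter $K^2\eta$. The expected maximum of these variables over the net is therefore at most

$$K\sqrt{2\eta r\ln(480/\epsilon)}=\epsilon/4.$$

Passing from the net to all $\phi_\lambda$ adds at most $2\delta=\epsilon/4$. Applying (8) with $z=m'$ and $z'=\mathrm E[m']$ gives $\mathrm E[\mathrm{dist}(m',P)]\le3\epsilon/4$. Together with (9), this proves the lemma. ■

**Lemma 4** *In either setting, a randomized algorithm with running time $2^{O(r)}$ times a polynomial finds, with probability at least $2/3$, a vertex $x$ of $P$ and a vector $y$ such that*

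$$V(x,y)\ge G^*-3\cdot10^{-6}.$$

**Proof.** Let $\epsilon=10^{-6}$ and $K=\kappa^{-1/2}$, and define $\zeta$ by (7). Then $T=O(r)$. We try every multiple $\tau$ of $\epsilon$ in $[0,1]$. Consider the one with $G^*-\epsilon<\tau\le G^*$, and a run that reaches Step 2.

Fix $a\in A$ and $b\in B$, and let $X=\langle v_a,v_b\rangle$ and $\rho=\theta^2X$. The variables $\xi_a,\xi_b$ have variances $1-\mu_a^2$, $1-\mu_b^2$ and covariance $\rho-\mu_a\mu_b$. For signs $e_1,e_2$,

$$\begin{aligned}1+e_1\mu_a+e_2\mu_b+e_1e_2\rho={}&\kappa^2+\kappa\theta(2+e_1\bar x_a+e_2\bar x_b)\\&+\theta^2\langle v_0+e_1v_a,\ v_0+e_2v_b\rangle\ \ge\ 0.\end{aligned}$$

We may therefore apply Lemma 2 to $\hat x_a$ and $-\hat y_b$, with parameters $(\mu_a,-\mu_b,-\rho)$. It gives

$$\Pr[\hat x_a=\hat y_b]\ge\alpha\frac{1+\theta^2X}{2}\ge\theta\alpha\frac{1+X}{2}.$$

Since $\mathrm E[L(\hat x)]=\theta cL(\bar x)$, we obtain $\mathrm E[V(\hat x,\hat y)]\ge G(v)\ge\tau$.

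Let $m=\mathrm E[\hat x\mid g]$. Given $g$, the vectors $\hat x$ and $\hat y$ are independent, so $\mathrm E[V(m,\hat y)]\ge\tau$ as well. With $\Phi$ the normal distribution function,

$$m_a=2\Phi\Big(\frac{\theta\langle g,u_a\rangle-t_a}{\sigma_a}\Big)-1.$$

This is a $K$-Lipschitz function of $\langle g,u_a\rangle$, because $\sigma_a^2\ge\kappa$. Also $\mathrm E[m]=c\theta\bar x\in P$. By (3) and Lemma 3, the output of Step 3 satisfies

$$\mathrm E[V(x,\hat y)]\ge\mathrm E[V(m,\hat y)]-\mathrm E[\mathrm{dist}(m,P)]\ge G^*-2\epsilon.$$

As $V\le1$, its value is at least $G^*-3\epsilon$ with probability at least $\epsilon$. By Lemma 1, it suffices to make $\lceil2\cdot10^T/\epsilon\rceil$ runs for each $\tau$ and keep the best output. ■

In the disjoint problem, setting (I) gives $G^*\ge0.87761\,w^*$. Since $w^*\ge\frac12$, the error in Lemma 4 is at most $6\cdot10^{-6}w^*$. We have proved the following.

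**Theorem 1** *For Disjoint (2-CSP$^r$) with the even split feasible, a randomized algorithm with running time $2^{O(r)}$ times a polynomial finds feasible catalogs that divide at most $r$ items and, with probability at least $2/3$, have value at least $0.8776\,w^*$.*

## 3 Approximation for (2-CSP$^r$)

Put $x^1=2s^1-\mathbf 1$ and $x^2=\mathbf 1-2s^2$. The fraction of the demand $w_{ab}$ that is met is

$$\frac{1+y_b}{2}\cdot\frac{1+x^1_a}{2}+\frac{1-y_b}{2}\cdot\frac{1-x^2_a}{2}=\frac{1+x_a^1y_b}{4}+\frac{1+x_a^2y_b}{4}+\frac{x_a^1-x_a^2}{4}.$$

So the problem has the form (2), with two copies of each item, demands $w_{ab}/2$ on each copy, and

$$L(x)=\frac14\sum_{a,b}w_{ab}(x^1_a-x^2_a).$$

The conditions imposed on $L$ in Section 2 hold. As in [8, 21], we take the better of two solutions.

**Algorithm 1.** Output a vertex of $P$ that maximizes $L$.

**Algorithm 2.** Run the algorithm of Lemma 4 in setting (II).

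**Lemma 5** *With probability at least $2/3$, the better of the two solutions has value at least $0.87\,w^*$.*

**Proof.** Let $L^*=L(x^*)$. For every $x$ we have $V(x,\mathbf 1)+V(x,-\mathbf 1)=1+2L(x)$. So Algorithm 1 achieves at least $\frac12+L^*$. If $L^*\ge0.37w^*$, this is at least $0.87w^*$, because $w^*\le1$.

Otherwise,

$$G^*=\theta\big(\alpha w^*-(\alpha-c)L^*\big)\ge\theta(0.87362-0.37\cdot0.00911)\,w^*\ge0.8702\,w^*,$$

and Lemma 4 applies. ■

Both algorithms return vertices of $P$, which gives the joint result.

**Theorem 2** *For (2-CSP$^r$) with the even split feasible, a randomized algorithm with running time $2^{O(r)}$ times a polynomial finds feasible catalogs that divide at most $r$ items and, with probability at least $2/3$, have value at least $0.87\,w^*$.*

## 4 Lower bound for (2-CSP$^r$)

By the randomized ETH we mean that no bounded-error algorithm decides 3SAT formulas of size $N$ in time $2^{o(N)}$.

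A Label Cover instance consists of a bipartite graph $(U,W,E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $l$ satisfies the edge $uv$ if $\pi_{uv}(l(u))=l(v)$. The value of the instance is the largest fraction of edges that one labeling satisfies.

Bafna, Minzer and Vyas [4, Theorem 1.2] prove the following for every $\delta>0$. A formula of size $N$ can be mapped in polynomial time to an instance of size $N(\log N)^{O_\delta(1)}$ with alphabets of size $O_\delta(1)$. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.

Our reduction is in the style of those for maximizing a norm over a polytope; see [6]. Fix an integer $J\ge1$. For each $u\in U$ and each $F\in\{\pm1\}^\Sigma$, create a group of $J$ items. Create also $\deg(u)$ customers who want exactly the items of this group. All nonzero demands are equal.

For $x\in[-1,1]^A$, let $x_{u,F}$ be the average of $x$ over the group. Define

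$$q_u(i)=\mathrm E_F[x_{u,F}F(i)],\qquad i\in\Sigma,$$

where $F$ is uniform. Let $P_0$ be the set of $x\in[-1,1]^A$ such that

- $q_u(i)\ge0$ and $x_{u,F}=\sum_iq_u(i)F(i)$ for all $u$, $i$ and $F$;
- for each $v\in W$ and $j\in\Sigma'$, the sum $p_v(j)=\sum_{i:\pi_{uv}(i)=j}q_u(i)$ is the same for all neighbors $u$ of $v$.

The second condition need only be imposed between consecutive neighbors. We require $x^1,x^2\in P_0$, in the notation of Section 3. In the disjoint version, $x^1=x^2$.

The constraints are homogeneous and linear, so the even split is feasible. Their number is $r\le N(\log N)^{C_0}$ for some $C_0=C_0(\delta)$, regardless of $J$.

**Lemma 6** *If the Label Cover instance has value 1, some feasible pair of disjoint integral catalogs has value 1. If it has value at most $\delta$, every feasible pair has value at most $\frac12+\sqrt\delta$.*

**Proof.** Given a labeling $l$ that satisfies all edges, set $x^1=x^2=F(l(u))$ on the group $(u,F)$. Each $q_u$ is then the point mass at $l(u)$, and the constraints hold. Every group lies entirely in one catalog, so the value is 1.

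Now suppose that the value is at most $\delta$, and let $x\in P_0$. Taking $F=\mathbf 1$ shows that $\sum_iq_u(i)\le1$. Give $u$ a label $l(u)$ that maximizes $q_u$. Give $v$ a random label that equals each $j$ with probability at least $p_v(j)$. The edge $uv$ is satisfied with probability at least

$$q_u(l(u))\ge\sum_iq_u(i)^2=\mathrm E_F[x_{u,F}^2].$$

Choosing $u$ in proportion to its degree, we get $\mathrm E_{u,F}[x_{u,F}^2]\le\delta$, and so $\mathrm E_{u,F}|x_{u,F}|\le\sqrt\delta$.

A customer of the group $(u,F)$ obtains at most the fraction $\frac12+\frac12(|x^1_{u,F}|+|x^2_{u,F}|)$ of his demand. Averaging over the customers proves the lemma. ■

For $\delta<\epsilon^2$, a $(\frac12+\epsilon)$-approximation distinguishes the two cases. Take $J=1$ and $C_1=C_0+1$. Then $r/(\log r)^{C_1}=o(N)$.

Alternatively, take $J=2^{\lceil r^{1/(1+\gamma)}\rceil}$. Then $r\le(\log_2n)^{1+\gamma}$, and the instance has size $2^{o(N)}$. These two choices give the two parts of the next theorem.

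**Theorem 3** *Assume the randomized ETH, and let $\epsilon,\gamma>0$. The following hold for both (2-CSP$^r$) and Disjoint (2-CSP$^r$), even if any number of items may be divided.*

1. *For some $C_1=C_1(\epsilon)$, no randomized $(\frac12+\epsilon)$-approximation algorithm runs in time $2^{r/(\log r)^{C_1}}$ times a polynomial.*
2. *No randomized polynomial time algorithm has guarantee $\frac12+\epsilon$ on instances with $r\le(\log_2n)^{1+\gamma}$.*

## 5 Matroid constraints

In Matroid (2-CSP$_{2k}$), both catalogs must be independent in a given matroid on $A$, and $A$ is the union of two disjoint bases. In the disjoint version, the catalogs must be complementary bases. The uniform matroid gives back (2-CSP$_{2k}$). Any two complementary bases have value at least $\frac12$, and such a pair can be found by matroid partitioning.

We use transversal matroids. There is a set of slots, each item is eligible for some of them, and a set of items is independent if its members can be placed in distinct slots.

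For $I\subseteq A$, let $w(I,b)=\sum_{a\in I}w_{ab}$ and

$$D(I)=\sum_{b\in B}\Big|w(I,b)-\tfrac12w(A,b)\Big|.$$

The catalogs $I$ and $A\setminus I$ have value exactly $\frac12+D(I)$. Any two catalogs $I_1,I_2$ have value at most $\frac12+D(I_1)+D(I_2)$.

A unique game is a Label Cover instance, possibly with edge weights, in which both alphabets are $\{1,\dots,R\}$ and every $\pi_{uv}$ is a bijection. The UGC [11] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has been announced in [18], but we keep it as a hypothesis. With $\frac12-\eta$ in place of $1-\eta$, the statement is a theorem [13].

The reduction follows the long code pattern of [12]. The new part is the matroid. It lets a catalog differ from the even split only by moving items across single edges of a hypercube. A coordinate cut can be produced in this way, but a smooth function with no influential coordinate gains almost nothing from such moves. A related contrast underlies the hardness of vertex expansion [15].

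Fix a rational $\gamma\in(0,1)$ and put $\rho=1-\gamma$. For $x\in\{\pm1\}^R$, let $x^j$ be $x$ with coordinate $j$ negated. Given a unique game, define the following instance.

- The items are the triples $(v,x,e)$ with $v\in W$, $x\in\{\pm1\}^R$ and $e\in\{1,2\}$.
- The slots are the pairs $(v,x)$. Slot $(v,x)$ accepts the items $(v,x,e)$ and $(v,x^j,e)$, for all $j$ and $e$.
- The customers are the pairs $(u,\xi)$ with $u\in U$ and $\xi\in\{\pm1\}^R$.
- Draw a random edge $uv$ and uniform $x$ and $e$. Independently for each $i$, let $\xi_i=x_{\pi_{uv}(i)}$ with probability $\frac{1+\rho}2$, and let $\xi_i=-x_{\pi_{uv}(i)}$ otherwise. The demand of $(u,\xi)$ for $(v,x,e)$ is the probability of obtaining this pair.

The items with $e=1$ form a basis, and so do those with $e=2$. Hence every basis fills all the slots.

**Lemma 7** *If the game has value $\omega$, some basis $I$ has a basis as its complement and satisfies $D(I)\ge\rho\omega/2$. There is an $\eta>0$, depending only on $\gamma$, such that if $\omega\le\eta$ then every basis $I$ has $D(I)\le2\gamma$.*

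**Proof.** Let $\chi_I$ be $1$ on $I$ and $-1$ elsewhere. With $(a,b)$ drawn according to the demands,

$$2D(I)=\max_{y\in\{\pm1\}^B}\mathrm E[\chi_I(a)y_b]. \tag{10}$$

Let $l$ be an optimal labeling, and put $I=\{(v,x,e):x_{l(v)}=1\}$. Place $(v,x,1)$ in slot $(v,x)$ and $(v,x,2)$ in slot $(v,x^{l(v)})$. This shows that $I$ is a basis, and the same rule works for its complement.

Take $y_{(u,\xi)}=\xi_{l(u)}$ in (10). A satisfied edge contributes $\rho$ and any other edge contributes $0$. This proves the first claim.

For the second claim, let $I$ be any basis and let $y$ attain (10). Write $y_u(\xi)=y_{(u,\xi)}$, and define

$$h_v(x)=\mathrm E_{u\mid v}\big[y_u(x_{\pi_{uv}(1)},\dots,x_{\pi_{uv}(R)})\big],\qquad z_v=T_\rho h_v.$$

Here $T_\rho$ is the noise operator, which multiplies the Fourier coefficient of a set $S$ by $\rho^{|S|}$. Then

$$2D(I)=\mathrm E_v\mathrm E_{x,e}[\chi_I(v,x,e)z_v(x)].$$

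For fixed $v$, exactly half of the items $(v,x,e)$ lie in $I$. So the inner expectation is the average of $z_v$ over these items minus its average over the cube. These items fill the slots $(v,x)$, and each lies at $x$ or at a neighbor of $x$. Writing $L_jz(x)=\frac12(z(x)-z(x^j))$, we obtain

$$D(I)\le\mathrm E_v[\Gamma_v],\qquad \Gamma_v=\mathrm E_x\max_j|L_jz_v(x)|\le1. \tag{11}$$

For $h:\{\pm1\}^R\to[-1,1]$, let

$$N_j(h)=\sum_{S\ni j}\rho^{|S|}\hat h(S)^2=\|L_jT_{\sqrt\rho}\,h\|_2^2.$$

We have $N_j(h)\le1$, and $\sum_jN_j(h)\le\max_{t\ge 1}t\rho^t\le1/\gamma$.

Put $p=1+1/\rho>2$. The hypercontractive inequality [17, Chapter 9] states that $\|T_{\sqrt\rho}\,h\|_p\le\|h\|_2$ for every real function $h$. Applied to $L_jT_{\sqrt\rho}h_v$, it gives $\|L_jz_v\|_p^2\le N_j(h_v)$. Therefore

$$\Gamma_v^p\le\sum_j\|L_jz_v\|_p^p\le\frac1\gamma\Big(\max_jN_j(h_v)\Big)^{(p-2)/2}.$$

Let $\nu=\gamma^{2(p+1)/(p-2)}$. If $\max_jN_j(h_v)\le\nu$, then $\Gamma_v\le\gamma$.

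Suppose that $D(I)>2\gamma$. By (11), with probability more than $\gamma$ the vertex $v$ has a label $l(v)$ with $N_{l(v)}(h_v)>\nu$. By convexity,

$$N_{l(v)}(h_v)\le\mathrm E_{u\mid v}\big[N_{\pi_{uv}^{-1}(l(v))}(y_u)\big].$$

So for such a $v$, a random neighbor $u$ has $N_{\pi_{uv}^{-1}(l(v))}(y_u)\ge\nu/2$ with probability at least $\nu/2$.

Each $u$ has at most $2/(\gamma\nu)$ labels $i$ with $N_i(y_u)\ge\nu/2$. Give it one of them at random, if there is any. The expected fraction of satisfied edges exceeds

$$\gamma\cdot\frac\nu2\cdot\frac{\gamma\nu}2.$$

The second claim follows with $\eta=\gamma^2\nu^2/4$. ■

The weights can be removed.

**Lemma 8** *Lemma 7 holds for instances in which all nonzero demands are equal, with the bounds $D(I)\ge\omega/2-\gamma$ and $D(I)\le3\gamma$.*

**Proof.** Take $t=\lceil\gamma^{-2}\rceil$ disjoint copies of the items and slots. Form a random new customer as follows. Choose an old customer $b$ with probability $w(A,b)$. Draw $a_1,\dots,a_t$ independently, each in proportion to the demands of $b$. The new customer wants the $i$-th copy of $a_i$, for $i=1,\dots,t$.

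A new basis is a tuple $(I_1,\dots,I_t)$ of old bases. Given $b$, the fraction of wanted items that it contains has mean $\frac1t\sum_iw(I_i,b)/w(A,b)$ and standard deviation at most $\gamma/2$. Its new value of $D$ is thus at most $\frac1t\sum_iD(I_i)+\gamma/2$. If all $I_i$ equal $I$, it is at least $D(I)$ by Jensen's inequality.

There are at most $|B||A|^t$ kinds of new customers. Include a kind of probability $q$ exactly $\lfloor q|B||A|^t/\gamma\rfloor$ times. This changes the distribution by at most $\gamma$ in total variation, and hence changes $D$ by at most $\gamma/2$. ■

Matroid Max-Cut [16] asks for a basis $S$ of a matroid on the vertices of a graph that maximizes the weight of the edges leaving $S$. Take the bipartite graph of items and customers from Lemma 8. For each customer $b$, add an isolated vertex $b'$ and a new slot that accepts only $b$ and $b'$. A basis now consists of a basis $I$ of the items and a free choice of side for each customer. For a given $I$, the best choice cuts the fraction $\frac12+D(I)$ of the edges.

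Every independent catalog extends to a basis without loss of value. So in the joint problem, the disjoint problem and Matroid Max-Cut alike, the optimum is at least $\frac{1+\omega}2-\gamma$, and it is at most $\frac12+6\gamma$ when $\omega\le\eta$. For fixed $\gamma$ and $R$ the reduction takes polynomial time. Taking $\omega$ close to $1$, or close to $\frac12$, we reach the last result.

**Theorem 4** *Let $\epsilon>0$. Consider Matroid (2-CSP$_{2k}$), its disjoint version, and Matroid Max-Cut, each on unweighted bipartite graphs with an explicitly given transversal matroid. Each of these problems is NP-hard to approximate within a factor of $\frac23+\epsilon$. Under the Unique Games Conjecture, each is NP-hard to approximate within a factor of $\frac12+\epsilon$.*
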